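# SMOOTHING AND CONVERGENCE OF AUGMENTED LAGRANGIAN DIFFERENTIAL SYSTEMS FOR DEGENERATE NONCONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the descent–ascent differential system of the approximate augmented Lagrangian for nonconvex programs. We assume the Mangasarian–Fromovitz condition, and that a level set of the constraint violation is compact and contains no infeasible stationary point of the violation. Fix a compact set of initial points strictly below that level and a smoothing parameter $0<\varepsilon\le1$. Let the multiplier rate be at least a constant times $\varepsilon^{-4}$, and the penalty $\tau$ at least a constant times that rate. Then all these trajectories approach the set of equilibria, and they converge if the data are analytic or semialgebraic. The equilibria are feasible and satisfy the KKT conditions up to a complementarity error $\varepsilon^2/(16\tau)$ per inequality. The same holds for the Euler scheme with stepsize a small constant times $1/\tau$. With suitable constant parameters it finds a $\delta$-KKT pair in $O(\delta^{-8/3})$ steps, or in $O(\delta^{-5/2})$ steps for a related smoothing. The smoothing is necessary: on one quadratic problem satisfying our assumptions, the unsmoothed system fails to converge to the solution for all parameters and almost all initial points. The same problem shows that the order $\varepsilon^{-4}$ is sharp.

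## 1. Introduction

We are concerned with the nonlinear program

$$
\min f(x)\quad\text{s.t.}\quad g_i(x)=0\ \ (i\in E),\qquad g_i(x)\le0\ \ (i\in I), \tag{1}
$$

where $E=\{1,\dots,q\}$, $I=\{q+1,\dots,p\}$, and $f,g_i:\mathbb R^n\to\mathbb R$ are of class $C^2$. No convexity is assumed. Write $G=(g_1,\dots,g_p)^\top$, let $J(x)$ be its Jacobian, and let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$. Given a penalty $\tau>0$ and a function $\Phi$ with derivative $\psi$, put

$$
L(x,\lambda)=f(x)+\frac1\tau\Big[\sum_{i\in E}\frac{s_i^2}{2}+\sum_{i\in I}\Phi(s_i)-\frac{|\lambda|^2}{2}\Big],\qquad s=\lambda+\tau G(x). \tag{2}
$$

For $\Phi(s)=s_+^2/2$ this is the classical augmented Lagrangian [23]. For

$$
\Phi_\varepsilon(s)=\tfrac18\big(s+\sqrt{s^2+\varepsilon^2}\big)^2,\qquad \psi_\varepsilon=\Phi_\varepsilon',
$$

it is the approximate augmented Lagrangian of Huang, Teo and Yang [10], which is the classical one when $\varepsilon=0$.

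Define $y=y(x,\lambda)$ by $y_i=s_i$ for $i\in E$ and $y_i=\psi(s_i)$ for $i\in I$, and set

$$
v=\nabla_xL=\nabla f(x)+J(x)^\top y,\qquad u=\tau\nabla_\lambda L=y-\lambda .
$$

The differential system with multiplier rate $\alpha>0$ and its Euler scheme are

$$
\dot x=-v,\qquad \dot\lambda=\alpha u, \tag{3}
$$

$$
x_{k+1}=x_k-hv_k,\qquad \lambda_{k+1}=\lambda_k+h\alpha u_k. \tag{4}
$$

Such systems go back to Arrow and Hurwicz [3]. Jin and Huang [11] proposed (3) and (4) with $\psi=\psi_\varepsilon$ and $\alpha=1/\tau$. A free $\alpha$ amounts to scaling the data. Up to rescaling time and $\lambda$, (3) is their system with penalty $1$ and smoothing $\varepsilon/\sqrt{\alpha\tau}$, applied to $f/\alpha$ and $\sqrt{\tau/\alpha}\,G$.

The analysis in [11] is local. It assumes linear independence of the active gradients, strict complementarity and second-order sufficiency, and it uses the smoothing to obtain second derivatives. Its theorems are stated at a KKT pair. For $\varepsilon>0$ and $I\ne\emptyset$ that pair is not an equilibrium (Lemma 2.1), so they must be read as statements about a nearby point. We show that this displacement is useful: the smoothed system converges on problems where the exact one cannot.

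For $\varepsilon=0$, global convergence is known for strongly convex problems with affine constraints [21], and local convergence is known at regular minimizers [22]. Global results for nonconvex augmented Lagrangian algorithms with bounded penalty commonly use a full-rank Jacobian (see [6], and [17] for recent work on equality constraints), or convex constraints and an additional proximal sequence [20, 25]. For nonconvex inequalities, Lu [19] perturbs the ascent step. Zhu and Li [26] combine dual regularization with a truncated multiplier set and an auxiliary sequence. We know of no convergence theorem for (3) or (4) that covers nonconvex programs whose active gradients satisfy only the Mangasarian–Fromovitz condition.

In this paper we assume that condition, together with a compact level set of the constraint violation that has no infeasible stationary point. Initial points range over a fixed compact set strictly below that level, and the constants $c,C$ depend on this set and on the problem. We prove three results.

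* **Convergence.** Let $0<\varepsilon\le1$, $C\varepsilon^{-4}\le\alpha\le c\tau$ and $h\le c/\tau$. Then the solutions of (3) and (4) are bounded and approach the equilibria, which are feasible approximate KKT pairs. For analytic or semialgebraic data they converge, and almost every limit satisfies a second-order condition. Boundedness of the multipliers is part of the conclusion.
* **Complexity.** With constant parameters chosen from $\delta$, scheme (4) finds a $\delta$-KKT pair in $O(\delta^{-8/3})$ steps. With the smoothing function of Chen and Harker [8], the bound is $O(\delta^{-5/2})$.
* **Necessity.** On one problem satisfying the assumptions, almost no trajectory of (3) converges when $(1+8\alpha)\varepsilon^4\le1/5000$, whatever $\tau$ is. On the same problem, no $C^1$ multiplier law coupled with gradient descent on $\mathcal L$ converges to KKT pairs from a set of positive measure.

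For comparison, the first-order bounds for nonconvex constraints in [14, 19] have order $\delta^{-3}$, under their own regularity conditions. The order $\delta^{-5/2}$ is attained, up to logarithms, by accelerated methods with nested loops for nonconvex–concave minimax problems [16]. Whether a single-loop augmented Lagrangian method can improve on $\delta^{-3}$ is studied for composite problems in [13], by means of dual acceleration. Scheme (4) has no inner loop, momentum or safeguard.

Some ingredients of the proof are classical. Adding squared velocities to a saddle potential is due to Brayton and Moser [7], and the term $|\nabla_x\mathcal L|^2$ is due to Di Pillo and Grippo [9]. It is also known that fast ascent stabilizes strongly concave minimax problems [15], but that analysis requires a much smaller primal step. The new ingredient is a clipped cross term in the Lyapunov function, which allows a stepsize of order $1/\tau$ however weak the concavity is.

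Section 2 proves convergence and the complexity bounds. Section 3 treats second-order properties of the limits. Section 4 contains the negative results.

## 2. Differential systems based on the approximate augmented Lagrangian

Let $\Pi$ be the projection onto $\mathbb R^q\times\mathbb R^{p-q}_+$, so that $|\Pi G(x)|$ is the constraint violation. We make the following assumptions.

**(A1)** The Mangasarian–Fromovitz condition holds at each feasible $x$. That is, if $J(x)^\top w=0$, with $w_i\ge0$ and $w_ig_i(x)=0$ for $i\in I$, then $w=0$.

**(A2)** For some $\eta>0$, the set $\Omega=\{x:|\Pi G(x)|\le\eta\}$ is compact, and $J(x)^\top\Pi G(x)\ne0$ at every infeasible $x\in\Omega$.

Fix $0\le\eta_0<\eta$ and $M_0\ge0$. The initial points are taken in

$$
Z_0=\{(x,\lambda):|\Pi G(x)|\le\eta_0,\ |\lambda|\le M_0\}.
$$

If (A2) holds for all $\eta$, every bounded set lies in such a $Z_0$.

Let $\Omega'$ be a closed ball containing the unit neighborhood of $\Omega$. In Sections 2 and 3, the constants $B,c,C,C_1,C_2$ depend only on $f,G,\eta,\eta_0,M_0$. They never depend on $\psi,\alpha,\tau$ or $h$. The value of $C$ may change from line to line, and $c\in(0,1)$ is decreased finitely many times.

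### 2.1. Properties of the smoothing and of the constraints

A *kernel* is a nondecreasing, $1$-Lipschitz function $\psi:\mathbb R\to[0,\infty)$ with $|\psi(s)-s_+|\le1$. Its *margin* at $B>0$ is

$$
\theta(B)=1-\operatorname{Lip}\big(\psi|_{(-\infty,B]}\big).
$$

The classical kernel $s_+$ has margin zero. Besides $\psi_\varepsilon$ we use

$$
\tilde\psi_\varepsilon(s)=\tfrac12\big(s+\sqrt{s^2+\varepsilon^2}\big),
$$

which comes from [8] and underlies the barrier augmented Lagrangian of [18].

**Lemma 2.1.** *For $0<\varepsilon\le1$, both $\psi_\varepsilon$ and $\tilde\psi_\varepsilon$ are analytic kernels with $\psi(s)>s_+$ and $0<\psi'<1$. They satisfy the following bounds.*

| | $\psi(s)-s_+$ | $\psi(s)(\psi(s)-s)$ | $\theta(B)$ |
|---|---|---|---|
| $\psi_\varepsilon$ | $\le\varepsilon/4$ | $=\dfrac{\varepsilon^4}{16(s^2+\varepsilon^2)}\le\dfrac{\varepsilon^2}{16}$ | $\ge\dfrac{\varepsilon^4}{8(1+B^2)^2}$ |
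| $\tilde\psi_\varepsilon$ | $\le\varepsilon/2$ | $=\dfrac{\varepsilon^2}{4}$ | $\ge\dfrac{\varepsilon^2}{4(1+B^2)}$ |

*For $\psi=\psi_\varepsilon$, every equilibrium of (3) satisfies*

$$
\nabla_x\mathcal L(x,\lambda)=0,\qquad g_i(x)=0\ \ (i\in E),\qquad \lambda_i>0>g_i(x),\quad \lambda_i|g_i(x)|\le\frac{\varepsilon^2}{16\tau}\ \ (i\in I). \tag{5}
$$

*For $\tilde\psi_\varepsilon$ the same holds with $4$ in place of $16$.*

*Proof.* Put $\varrho=\sqrt{s^2+\varepsilon^2}$ and $t=s/\varrho\in(-1,1)$. Direct computation gives

$$
\psi_\varepsilon=\frac{(\varrho+s)^2}{4\varrho},\qquad \psi_\varepsilon-s=\frac{(\varrho-s)^2}{4\varrho},\qquad 1-\psi_\varepsilon'=\frac{(1-t)^2(2+t)}4,\qquad 1-\tilde\psi_\varepsilon'=\frac{1-t}2 .
$$

The last two expressions decrease from $1$ to $0$ as $s$ increases. The table follows from $\varrho-|s|\le\varepsilon\le\varrho$ and $1-t\ge\varepsilon^2/(2\varrho^2)$.

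At every point we have

$$
\tau g_i(x)=u_i-(y_i-s_i). \tag{6}
$$

At an equilibrium $v=0$ and $u=0$, so $y=\lambda$ and (5) follows. ∎

**Lemma 2.2.** *Under (A1) and (A2) there are $\sigma,\nu\in(0,1]$ such that, for all $x\in\Omega$:*

*(I) $|J(x)^\top\Pi(G(x)+b)|\ge\sigma|\Pi(G(x)+b)|$ whenever $|b|\le\nu$.*

*(II) If $|\Pi G(x)|\le\nu$, then $|J(x)^\top w|\ge\sigma|w|$ for all $w$ supported on $E$.*

*Proof.* Suppose (I) fails for all $\sigma,\nu$. Then there are $x_k\to\bar x\in\Omega$ and $b_k\to0$ such that the normalized vectors $\Pi(G(x_k)+b_k)$ tend to a unit vector $w$ with $J(\bar x)^\top w=0$.

If $\bar x$ is infeasible, $w$ is a positive multiple of $\Pi G(\bar x)$, contrary to (A2). If $\bar x$ is feasible, then $w_i\ge0$ for $i\in I$, and $w_i=0$ when $g_i(\bar x)<0$, contrary to (A1).

If (II) fails, the same limit argument gives a feasible point with dependent equality gradients, again contrary to (A1). ∎

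### 2.2. Estimates for the Euler discrete scheme

We treat the scheme first and obtain the differential system as a limit. Put

$$
\rho=\alpha/\tau,\qquad\beta=h\tau,\qquad a=h\alpha=\rho\beta .
$$

The first estimate shows that the iterates enter a region whose size is independent of the parameters.

**Lemma 2.3.** *Assume (A1) and (A2). There are $B\ge1$ and $c>0$ with the following property. Let $\psi$ be a kernel, $1\le\alpha\le c\tau$, $0<h\le c/\tau$ and $(x_0,\lambda_0)\in Z_0$. Then*

$$
x_k\in\Omega,\qquad|\lambda_k|\le\nu\tau\qquad(k\ge0), \tag{7}
$$

$$
|\lambda_k|\le B,\qquad|\Pi s_k|\le B\qquad\big(k\ge k_0:=\lceil4a^{-1}\log\tau\rceil\big). \tag{8}
$$

*Proof.* Let $S_k=(1+|\Pi s_k|^2)^{1/2}$ and $M=1+\sqrt p$. Then $|y_k-\Pi s_k|\le\sqrt p$ and $|y_k|\le MS_k$. For small $c$, (7) holds at $k=0$. Suppose it holds up to the index $k$.

Put $\Psi(x)=\frac12|\Pi(G(x)+\lambda_k/\tau)|^2$. Its gradient is bounded by $C$ and is $C$-Lipschitz on $\Omega'$. Moreover

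$$
x_{k+1}=x_k-\beta\big(\nabla\Psi(x_k)+\zeta/\tau\big),\qquad \zeta=\nabla f(x_k)+J(x_k)^\top(y_k-\Pi s_k),\qquad|\zeta|\le C .
$$

For small $c$ we have $x_{k+1}\in\Omega'$, and the descent inequality gives

$$
\Psi(x_{k+1})\le\Psi(x_k)-\frac\beta2|\nabla\Psi(x_k)|^2+\frac{\beta|\zeta|^2}{2\tau^2}.
$$

Let $\tilde S=(1+2\tau^2\Psi(x_{k+1}))^{1/2}$. Lemma 2.2(I) yields $\tilde S^2\le(1-\beta\sigma^2)S_k^2+C\beta$. Since $S_k\ge1$,

$$
\tilde S\le S_k+\frac{\tilde S^2-S_k^2}{2S_k}\le(1-\beta\sigma^2/2)S_k+C\beta .
$$

Also $S_{k+1}\le\tilde S+|\lambda_{k+1}-\lambda_k|\le\tilde S+a(MS_k+|\lambda_k|)$.

Set $\mu=8M/\sigma^2$ and require $\mu c\le1/2$, so that $aM\le\beta\sigma^2/16$. We obtain

$$
S_{k+1}\le(1-\beta\sigma^2/4)S_k+C\beta+a|\lambda_k|,\qquad|\lambda_{k+1}|\le(1-a)|\lambda_k|+aMS_k. \tag{9}
$$

For $T_k=|\lambda_k|+\mu\rho S_k$ these inequalities give

$$
T_{k+1}\le(1-a/2)|\lambda_k|+\mu\rho S_k-aMS_k+Ca\le(1-a/2)T_k+Ca .
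$$

Initially $S_0\le\tau\eta_0+C$ and $T_0\le C\alpha$. The recursion for $T$, followed by the first inequality of (9), shows that for $j\le k+1$

$$
|\lambda_j|\le C\big(1+\alpha(1-a/2)^j\big),\qquad S_j\le\tau\eta_0+C\alpha. \tag{10}
$$

Hence $|\lambda_{k+1}|/\tau\le C\rho$ and $|\Pi G(x_{k+1})|\le(S_{k+1}+|\lambda_{k+1}|)/\tau\le\eta_0+C\rho$. For small $c$ this closes the induction and proves (7).

By (10), $|\lambda_k|\le C$ for $k\ge k_1=\lceil2a^{-1}\log\tau\rceil$. Since $\beta\sigma^2/4\ge a$, (9) then gives $S_k\le C\tau(1-a)^{k-k_1}+C$. For small $c$ we have $\log\tau\ge1$, so $k_0-k_1\ge a^{-1}\log\tau$. This proves (8). ∎

From now on $B$ is fixed and $\theta=\theta(B)$. Decreasing $c$ does not affect $B$. The next lemma provides the cross term of the Lyapunov function.

**Lemma 2.4.** *For real $e,\ell$ let $\chi(e,\ell)=\ell\max\{-|\ell|,\min\{e,|\ell|\}\}$. Then $|\chi(e,\ell)|\le\ell^2$, and*

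$$
\chi(e+e',\ell+\ell')-\chi(e,\ell)\le\ell e'+2\big(\min\{|e|,|\ell|\}+|e'|+|\ell'|\big)\big(|e'|+|\ell'|\big).
$$

*Proof.* We have $\chi=e\ell$ if $|e|\le|\ell|$, and $\chi=\operatorname{sign}(e)\,\ell|\ell|$ otherwise. Thus $\chi$ is continuous and piecewise smooth in each variable, with

$$
|\partial_e\chi-\ell|\le\min\{|e|,|\ell|\},\qquad|\partial_\ell\chi|\le2\min\{|e|,|\ell|\}.
$$

Integrate first in $e$ and then in $\ell$. ∎

Write $\Delta$ for the forward difference in $k$, and define

$$
\ell=\Delta\lambda=au,\qquad e=\tau\,\Delta G(x),\qquad r=\nabla_x\mathcal L(x,\lambda),
$$

$$
R^2=|v|^2+\rho|u|^2,\qquad X=\frac1\beta\sum_{i=1}^p\chi(e_i,\ell_i).
$$

An additive constant in $\Phi$ does not affect (3) or (4), so we normalize $\Phi(0)=0$.

**Lemma 2.5.** *Assume (A1) and (A2). There are positive constants $c,C,\gamma,\gamma'$, depending only on $f,G,\eta,\eta_0,M_0$, with the following property. Let $\psi$ be a kernel, let $(x_0,\lambda_0)\in Z_0$, and suppose that*

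$$
\alpha\theta\ge1/c,\qquad\alpha\le c\tau,\qquad0<h\le c/\tau. \tag{11}
$$

*Then $V=\frac12R^2+X+\gamma L+\gamma'|r|^2/\tau$ satisfies*

$$
|V_k|\le C,\qquad V_{k+1}-V_k\le-hR_k^2\qquad(k\ge k_0). \tag{12}
$$

*Proof.* Since $\theta\le1$, we have $\alpha\ge1$, so Lemma 2.3 applies and $h\le a\le\beta\le c$. For $k\ge k_0$, the vectors $y,u,v,r$ are bounded by $C$. For $i\in I$ we have $-C\tau\le s_i\le B$, so $|\Phi(s_i)|\le C\tau$. Therefore $|L|\le C$. Also

$$
|X|\le|\ell|^2/\beta=a\rho|u|^2. \tag{13}
$$

This proves the bound on $|V_k|$. Now fix $k\ge k_0$ and omit it from the notation.

*Step 1: the dissipation.* Put $d=\Delta u=\Delta y-\ell$ and

$$
\Gamma=\sum_{i=1}^p\Delta y_i(\Delta s_i-\Delta y_i)+|d|^2 .
$$

We can write $\Delta y_i=D_i\Delta s_i$, where $D_i=1$ on $E$ and, by (8), $0\le D_i\le1-\theta$ on $I$. So each product in the sum is nonnegative, and for $i\in I$ it is at least $\theta(\Delta y_i)^2$. Since $\Delta s=\ell+e$,

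$$
\ell=\Delta y-d,\qquad e=(\Delta s-\Delta y)+d .
$$

Let $m_i=\min\{|e_i|,|\ell_i|\}$. Then $m_i\le[\Delta y_i(\Delta s_i-\Delta y_i)]^{1/2}+|d_i|$. Consequently

$$
\theta|\ell_I|^2\le2\Gamma,\qquad|m|^2\le2\Gamma,\qquad\langle e,\Delta y\rangle-\langle\ell,d\rangle=\Gamma. \tag{14}
$$

*Step 2: the velocity term.* Let $\bar J_k$ be the average of $J$ over the segment $[x_k,x_{k+1}]$. Then

$$
e=-\beta\bar Jv,\qquad\Delta v=\bar J^\top\Delta y+\zeta_1,\qquad|\zeta_1|\le Ch|v|, \tag{15}
$$

where $\zeta_1=\Delta\nabla f+(J(x_{k+1})-\bar J)^\top y_{k+1}+(\bar J-J(x_k))^\top y_k$. Using $\rho u=\ell/\beta$, (14) and (15), we get

$$
\begin{aligned}
\tfrac12\Delta(R^2)&=-\frac\Gamma\beta+\langle v,\zeta_1\rangle+\frac12|\Delta v|^2+\frac\rho2|d|^2\\
&\le-\Big(1-\frac a2\Big)\frac\Gamma\beta+\frac12|\Delta v|^2+Ch|v|^2 .
\end{aligned} \tag{16}
$$

The term $\frac12|\Delta v|^2$ is the error of the explicit step. The purpose of $X$ is to cancel it.

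*Step 3: the cross term.* By (15) at $k$ and $k+1$,

$$
\Delta e=-\beta\bar J\Delta v+\zeta_2,\qquad\zeta_2=-\beta(\bar J_{k+1}-\bar J_k)v_{k+1},\qquad|\zeta_2|\le C\beta h(|v|+|\Delta v|)^2 .
$$

We have $\bar J^\top\ell=\Delta v-\zeta_1-\bar J^\top d$ and $|\ell|\le C$. Young's inequality gives

$$
\begin{aligned}
\frac1\beta\langle\ell,\Delta e\rangle&=-|\Delta v|^2+\langle\zeta_1+\bar J^\top d,\Delta v\rangle+\frac1\beta\langle\ell,\zeta_2\rangle\\
&\le-\Big(\frac78-Ch\Big)|\Delta v|^2+C\Gamma+Ch|v|^2 .
\end{aligned}
$$

Next let $\kappa=|\Delta e|+|\Delta\ell|$. Since $\Delta\ell=ad$, and $v$ and $\Delta v$ are bounded,

$$
\kappa\le C\beta(|\Delta v|+h|v|+|d|).
$$

Together with $|m|^2\le2\Gamma$, this implies

$$
\frac2\beta(|m|+\kappa)\kappa\le\Big(\frac18+C\beta\Big)|\Delta v|^2+C\Gamma+Ch|v|^2 .
$$

By Lemma 2.4 and the Cauchy–Schwarz inequality,

$$
\Delta X\le\frac1\beta\langle\ell,\Delta e\rangle+\frac2\beta(|m|+\kappa)\kappa\le-\Big(\frac34-C\beta\Big)|\Delta v|^2+C\Gamma+Ch|v|^2 .
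$$

Add (16) and take $c$ small. Using (14) and $a^2/\beta=h\alpha\rho$, we find

$$
\Delta\big(\tfrac12R^2+X\big)\le C_1h|v|^2-\frac\Gamma{2\beta}\le C_1h|v|^2-\frac{\alpha\theta}4\,h\rho|u_I|^2. \tag{17}
$$

*Step 4: the augmented Lagrangian.* The gradient of $L(\cdot,\lambda_k)$ is $C\tau$-Lipschitz on $\Omega'$. The function $L(x_{k+1},\cdot)$ is concave, because $\psi$ is $1$-Lipschitz. Also $|\tau\nabla_\lambda L(x_{k+1},\lambda_k)-u|\le|e|\le C\beta|v|$. Changing $x$ first and then $\lambda$, we obtain for small $c$

$$
\Delta L\le-h(1-C\beta)|v|^2+h\rho\big(|u|^2+C\beta|u||v|\big)\le-\frac h2|v|^2+2h\rho|u|^2. \tag{18}
$$

*Step 5: the equality multipliers.* Since $J(x_k)^\top u=v-r$ and $|\lambda_{k+1}|\le B$,

$$
r_{k+1}=(1-a)r+av+\zeta_3,\qquad|\zeta_3|\le Ch|v|\le Ca|v| .
$$

Convexity of the squared norm gives

$$
\Delta(|r|^2/\tau)\le-h\rho|r|^2+Ch\rho|v|^2. \tag{19}
$$

By (8), $|\Pi G(x_k)|\le2B/\tau\le\nu$ for small $c$. Lemma 2.2(II) then yields $\sigma|u_E|\le|v|+|r|+C|u_I|$, so

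$$
|u|^2\le C_2\big(|r|^2+|v|^2+|u_I|^2\big). \tag{20}
$$

*Step 6: the combination.* Choose $\gamma=2C_1+4$ and $\gamma'=(2\gamma+1)C_2$. Then (17)–(20) give

$$
\Delta V\le-(2-C\rho)h|v|^2-h\rho|u|^2-\Big(\frac{\alpha\theta}4-\gamma'\Big)h\rho|u_I|^2 .
$$

For small $c$, (11) ensures $C\rho\le1$ and $\alpha\theta\ge4\gamma'$. This proves (12). ∎

### 2.3. Convergence of the differential system and of its Euler scheme

We use the Łojasiewicz inequality in the following form [5]. If $F$ is a subanalytic $C^1$ function and $\nabla F(\bar w)=0$, there is $\vartheta\in[1/2,1)$ such that $|F-F(\bar w)|^\vartheta$ is bounded by a constant times $|\nabla F|$ near $\bar w$.

**Theorem 2.6.** *Assume (A1) and (A2). Let $\psi$ be a kernel, let (11) hold, and let the initial point belong to $Z_0$. For (3), the condition on $h$ is omitted.*

*(I) The solution of (3) exists for all $t\ge0$. It and the sequence (4) are bounded and keep $x$ in $\Omega$. With $t_0=4\alpha^{-1}\log\tau$,*

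$$
\int_{t_0}^\infty R^2\,dt\le C,\qquad\sum_{k\ge k_0}hR_k^2\le C .
$$

*(II) Every cluster point of either is an equilibrium of (3) with $|\lambda|\le B$.*

*(III) If $\psi$ is analytic and $f,G$ are analytic or semialgebraic, both have finite length and converge.*

*(IV) For $\psi=\psi_\varepsilon$ with $0<\varepsilon\le1$, the first condition in (11) holds when $\alpha\ge C\varepsilon^{-4}$. All cluster points then satisfy (5), and the inequality constraints hold strictly from some time on.*

*Proof.* For the scheme, (I) and (II) follow from Lemmas 2.3 and 2.5.

Now fix $\psi,\alpha,\tau$ and let $h\to0$. The vector field of (3) is locally Lipschitz, and by (7) the Euler polygons stay in a fixed compact set. So the solution of (3) exists for all $t\ge0$ and is their locally uniform limit. It inherits (7), and also (8) for $t\ge t_0$.

The function $V^0=V-X$ is locally Lipschitz and independent of $h$, and $X=O(h)$ by (13). Summing (12) and passing to the limit gives

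$$
V^0(t_2)-V^0(t_1)\le-\int_{t_1}^{t_2}R^2\,dt\qquad(t_0\le t_1\le t_2).
$$

This proves (I). Since $R^2$ is integrable and uniformly continuous in $t$, it tends to zero. This proves (II).

For (III) we adapt the standard argument of [1]. Constants $C'$ may now depend on the parameters and the trajectory. The quantity $R$ is comparable with $|\nabla L|$, and $|V-\gamma L|\le C'R^2$. If $V_k\downarrow V_\infty$, then $\gamma L=V_\infty$ on the compact set of cluster points.

The function $L$ is subanalytic. Covering the cluster set by finitely many neighborhoods gives $\vartheta\in[1/2,1)$ with $|\gamma L_k-V_\infty|^\vartheta\le C'R_k$ for large $k$. Since $2\vartheta\ge1$ and $R_k\to0$, also $(V_k-V_\infty)^\vartheta\le C'R_k$.

If $V_k=V_\infty$ for some $k\ge k_0$, the sequence is constant from there on. Otherwise concavity and (12) give

$$
(V_k-V_\infty)^{1-\vartheta}-(V_{k+1}-V_\infty)^{1-\vartheta}\ge hR_k/C' .
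$$

Hence $\sum hR_k<\infty$, and the sequence has finite length. For (3), differentiate $(V^0-V^0_\infty)^{1-\vartheta}$ almost everywhere and argue in the same way.

Finally, (IV) follows from Lemma 2.1 and compactness of the cluster set. ∎

The cluster points in (IV) lie in the fixed compact set $\Omega\times\{|\lambda|\le B\}$. By (5), their distance to the set of KKT pairs of (1) tends to zero uniformly as $\varepsilon^2/\tau\to0$.

### 2.4. Complexity of the Euler discrete scheme

Call $(x,y)$ a *$\delta$-KKT pair* if $y_I\ge0$ and

$$
|\nabla_x\mathcal L(x,y)|\le\delta,\qquad|\Pi G(x)|\le\delta,\qquad\sum_{i\in I}|y_ig_i(x)|\le\delta .
$$

One step of (4) uses one value of $\nabla f$, one value of $G$ and one product $J^\top y$.

**Theorem 2.7.** *Assume (A1) and (A2), and let $(x_0,\lambda_0)\in Z_0$ and $0<\delta\le1$. Take $\tau=\alpha/c$ and $h=c/\tau$. There is a constant $A$, independent of $\delta$, such that (4) produces a $\delta$-KKT pair $(x_k,y_k)$*

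*(I) within $O(\delta^{-8/3})$ steps, if $\psi=\psi_\varepsilon$, $\varepsilon=\delta^{1/6}$ and $\alpha=A\varepsilon^{-4}$;*

*(II) within $O(\delta^{-5/2})$ steps, if $\psi=\tilde\psi_\varepsilon$, $\varepsilon=\delta^{1/4}$ and $\alpha=A\varepsilon^{-2}$.*

*Proof.* By Lemma 2.1, (11) holds for large $A$. Here $\rho=c$ and $a=c^2$, so $k_0=O(\log\tau)$. By Theorem 2.6(I), there is an index $k$ with $k_0\le k\le k_0+C\tau\delta^{-2}$ and $R_k\le\delta$.

At this index $|v_k|\le\delta$ and $|u_k|\le\delta/\sqrt c$. By (6) and Lemma 2.1,

$$
|\Pi G(x_k)|\le\frac{|u_k|}\tau,\qquad\sum_{i\in I}|y_{k,i}\,g_i(x_k)|\le\frac{|y_k||u_k|+p\varepsilon^2/4}\tau .
$$

In both cases $\tau\ge A/c$ and $\varepsilon^2/\tau=c\delta/A$. As $|y_k|\le C$, both right-hand sides are at most $\delta$ for large $A$. It remains to note that $\tau=O(\delta^{-2/3})$ in (I) and $\tau=O(\delta^{-1/2})$ in (II). ∎

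## 3. Second-order properties of the limit points

Call an equilibrium *thin* if it has a neighborhood $U$ such that the points whose forward orbits stay in $U$ form a null set. By the center-stable manifold theorem [24, Theorem III.7], a fixed point of a $C^1$ local diffeomorphism is thin if the derivative there has an eigenvalue of modulus greater than one. Applying this to the time-one map, an equilibrium of a $C^1$ vector field is thin if its linearization has a positive eigenvalue.

The next lemma is the argument of [12].

**Lemma 3.1.** *For a locally Lipschitz vector field, the initial points whose trajectories converge to thin equilibria form a null set. For a $C^1$ map, the same holds among orbits along which the derivative is nonsingular.*

*Proof.* Countably many of the open neighborhoods $U$ cover the thin equilibria. An orbit converging to one of these equilibria belongs, at some integer time, to one of the corresponding null sets. The time-$k$ maps have locally Lipschitz local inverses along the orbits considered. So the preimages of these sets are null. ∎

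In the rest of this section, $\psi$ is $\psi_\varepsilon$ or $\tilde\psi_\varepsilon$ with $0<\varepsilon\le1$.

**Lemma 3.2.** *At an equilibrium of (3), let $D_i=1$ for $i\in E$ and $D_i=\psi'(s_i)$ for $i\in I$. For $\omega>0$ put*

$$
N(\omega)=\omega\,\mathrm{Id}+\nabla^2_{xx}\mathcal L(x,\lambda)+\sum_{i=1}^pk_i(\omega)\nabla g_i\nabla g_i^\top,\qquad k_i(\omega)=\frac{\tau D_i(\omega+\alpha)}{\omega+\alpha(1-D_i)} .
$$

*If $w^\top N(\omega_0)w<0$ for some $w$ and some $\omega_0>0$, the linearization of (3) has a positive eigenvalue.*

*Proof.* The symmetric matrix $N(\omega)$ is continuous in $\omega$ and positive definite for large $\omega$. Hence $N(\omega)\hat x=0$ for some $\omega>\omega_0$ and $\hat x\ne0$. Put $\hat y_i=k_i(\omega)\nabla g_i^\top\hat x$ and $\hat\lambda=\alpha\hat y/(\omega+\alpha)$. Then

$$
\hat y_i=D_i(\hat\lambda_i+\tau\nabla g_i^\top\hat x),\qquad\omega\hat x=-\nabla_{xx}^2\mathcal L\,\hat x-J^\top\hat y,\qquad\omega\hat\lambda=\alpha(\hat y-\hat\lambda).
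$$

These are the eigenvalue equations of the linearized system. ∎

The map $s\mapsto s-\psi(s)$ is a diffeomorphism of $\mathbb R$ onto $(-\infty,0)$. Define a convex function $b$ on this interval by $b'(s-\psi(s))=\psi(s)$. By (6), the equilibria of (3) correspond to the stationary points of the interior penalty problem

$$
\min\ f(x)+\frac1\tau\sum_{i\in I}b(\tau g_i(x))\quad\text{s.t.}\quad g_i(x)=0\ \ (i\in E).
$$

Its second-order necessary condition is

$$
w^\top\nabla^2_{xx}\mathcal L\,w+\tau\sum_{i\in I}\frac{D_i}{1-D_i}(\nabla g_i^\top w)^2\ge0\quad\text{whenever }\nabla g_i^\top w=0\ \ (i\in E). \tag{21}
$$

**Theorem 3.3.** *Assume (A1), (A2) and (11), with $c$ small enough and $\psi\in\{\psi_\varepsilon,\tilde\psi_\varepsilon\}$, $0<\varepsilon\le1$. Let $f,G$ be analytic or semialgebraic. Then, for almost every initial point in $Z_0$, both (3) and (4) converge to equilibria satisfying (21).*

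*Proof.* Convergence is given by Theorem 2.6. If (21) fails for some $w$, then $w^\top N(\omega_0)w<0$ for small $\omega_0>0$. By Lemma 3.2, the linearization of (3) has an eigenvalue $\omega>0$, and the Euler map has the eigenvalue $1+h\omega$.

In the coordinates $(x,\lambda/\tau)$, the derivative of the Euler map differs from the identity by at most $C\beta$ on the set (7), because $|y|\le C\tau$ there. It is therefore nonsingular on that set for small $c$. Lemma 3.1 now applies to both (3) and (4). ∎

## 4. A problem on which exact systems fail

Anitescu [2] showed that the Mangasarian–Fromovitz condition and quadratic growth can hold while no augmented Lagrangian is locally convex; see also Baccari [4]. We use a problem of their type. Let $x=(z,x_3)\in\mathbb R^2\times\mathbb R$, $\varphi_j=2\pi j/3$, and

$$
Q_j=\begin{pmatrix}\cos\varphi_j&\sin\varphi_j\\ \sin\varphi_j&-\cos\varphi_j\end{pmatrix}-\frac14\mathrm{Id},\qquad q_j(z)=\frac12z^\top Q_jz .
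$$

Consider

$$
\min\ x_3\quad\text{s.t.}\quad g_j=q_j(z)-x_3\le0\ \ (j=1,2,3),\qquad g_4=x_3-1\le0. \tag{P}
$$

Below, $j$ always runs over $1,2,3$, and constants may depend on the parameters. If $z$ has polar angle $\phi$, then $q_j=\frac12|z|^2(\cos(2\phi-\varphi_j)-\frac14)$. Hence

$$
\max_jq_j\ge|z|^2/8,\qquad\max_jq_j-\min_jq_j\ge|z|^2/2. \tag{22}
$$

So $x=0$ is the unique solution of (P), and quadratic growth holds there.

Put $Q(y)=\sum_jy_jQ_j$, $Y=\sum_jy_j$ and $m(y)=\sum_jy_je^{\mathrm i\varphi_j}$. Then

$$
\nabla_x\mathcal L(x,y)=\big(Q(y)z,\ 1-Y+y_4\big).
$$

The eigenvalues of $Q(y)$ are $-Y/4\pm|m(y)|$, and $3y_j=Y+2\operatorname{Re}(m(y)e^{-\mathrm i\varphi_j})$. Therefore, if $Y\ge1$,

$$
\lambda_{\min}(Q(y))\le-\tfrac14,\qquad\text{and}\qquad\det Q(y)=0\ \Longrightarrow\ y_1,y_2,y_3\ge\tfrac16. \tag{23}
$$

Problem (P) satisfies (A1). At a feasible point, the direction $(0,1)$ strictly decreases all active constraints if $x_3<1$, and $(-z,-1)$ does so if $x_3=1$.

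It also satisfies (A2) for every $\eta$. Compactness follows from (22). Suppose that $y=\Pi G(x)\ne0$ and $J^\top y=0$. Then $Q(y)z=0$ and $Y=y_4>0$, so $x_3>1$. This gives the contradiction $0=\sum_jy_jq_j\ge Yx_3>0$. Thus Theorem 2.6 applies to (P), for any bounded set of initial points.

At a KKT pair we have $Y\ge1$ and $0=\sum_jy_jq_j=Yx_3$. By (22), the KKT pairs are therefore the pairs $(0,y)$ with $y\ge0$, $Y=1$ and $y_4=0$.

**Theorem 4.1.** *Consider for (P) any system*

$$
\dot x=-\nabla_x\mathcal L\big(x,y(x,w)\big),\qquad\dot w=W(x,w),
$$

*where $w$ has any finite dimension and $y,W$ are $C^1$ maps. The initial points whose trajectories converge to a point at which $(x,y(x,w))$ is a KKT pair form a null set.*

*Proof.* Such a limit is an equilibrium with $z=0$. Since $\dot z=-Q(y)z$, the $z$-rows of the linearization there are $(-Q(y),0,0)$. By (23), the linearization has a positive eigenvalue. Apply Lemma 3.1. ∎

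So within this class of systems, convergence from a set of positive measure requires equilibria that are not KKT pairs. The next theorem shows how much smoothing (3) needs. It includes the classical system, whose vector field is not $C^1$.

**Theorem 4.2.** *Apply (3) to (P) with $\psi=\psi_\varepsilon$, $\varepsilon\ge0$ and any $\alpha,\tau>0$.*

*(I) If $(1+8\alpha)\varepsilon^4\le1/5000$, then for almost every initial point the trajectory does not converge.*

*(II) If $\varepsilon=0$, then for almost every initial point $x(t)$ does not tend to the solution of (P).*

*Proof of (I) for $\varepsilon>0$.* At an equilibrium, $Q(y)z=0$ and $Y=1+y_4\ge1$. We first show that

$$
\tau|z|^2\le108\,\varepsilon^4. \tag{24}
$$

Suppose $z\ne0$. Then $y_j\ge1/6$ by (23). Since $\varepsilon<1/3$, Lemma 2.1 gives $s_j\ge1/12$. By (6) and the same lemma,

$$
0<-\tau g_j=\frac{\varepsilon^4}{16(s_j^2+\varepsilon^2)y_j}\le54\,\varepsilon^4 .
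$$

The differences of the $g_j$ equal those of the $q_j$, so (22) proves (24).

Let $w=(\hat z,0)$, where $\hat z$ is a unit eigenvector for $\lambda_{\min}(Q(y))$. Then $|\nabla g_j^\top w|\le\frac54|z|$ and $\nabla g_4^\top w=0$. Also $k_j(1/8)\le\tau(1+8\alpha)$. Hence

$$
w^\top N(1/8)w\le\frac18-\frac14+3\cdot\frac{25}{16}\cdot108\,(1+8\alpha)\varepsilon^4<0 .
$$

By Lemma 3.2 every equilibrium is thin, and Lemma 3.1 applies.

*Proof of (I) for $\varepsilon=0$.* The equilibria are the KKT pairs $(0,\lambda^*)$. We show directly that each is thin.

Let $H=\operatorname{diag}(Q(\lambda^*),0)$ and $J_*=J(0)$, whose $z$-columns vanish. Let $P$ be the orthogonal projection onto the sum of the negative eigenspaces of $H$. It is nonzero by (23). Let $\omega>0$ be the smallest modulus of a negative eigenvalue of $H$.

Take two trajectories that remain in the closed ball $U$ of radius $\varrho$ about $(0,\lambda^*)$, and denote their differences by hats. Up to errors $O(\varrho(|\hat x|+|\hat\lambda|))$,

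$$
\frac{d\hat x}{dt}=-H\hat x-J_*^\top\hat y,\qquad\hat s=\hat\lambda+\tau J_*\hat x .
$$

Put $A_1=|P\hat x|^2$ and $A_2=|\hat x-P\hat x|^2+|\hat\lambda|^2/(\alpha\tau)$. Since $J_*P=0$ and $\langle\hat y,\hat s-\hat y\rangle\ge0$,

$$
\dot A_1\ge2\omega A_1-C\varrho(A_1+A_2),
$$

$$
\dot A_2\le-\frac2\tau\big(\langle\hat y,\hat s-\hat y\rangle+|\hat y-\hat\lambda|^2\big)+C\varrho(A_1+A_2)\le C\varrho(A_1+A_2).
$$

Choose $\varrho$ with $C\varrho\le\omega/4$. Whenever $A_1>A_2$, we get $\frac d{dt}(A_1-A_2)\ge\omega(A_1-A_2)$. As both trajectories are bounded, $A_1(0)>A_2(0)$ is impossible.

Thus the closed set of points whose orbits stay in $U$ meets each line parallel to a fixed nonzero vector of $\operatorname{range}(P)\times\{0\}$ at most once. It is null by Fubini's theorem, and Lemma 3.1 applies.

*Proof of (II).* By (I), it suffices to show that $x(t)\to0$ forces $\lambda(t)$ to converge.

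We have $u_i=\max\{\tau g_i,-\lambda_i\}$, so the negative parts of the $\lambda_i$ decay exponentially. Since $g_4\to-1$, we get $\lambda_4\to0$, and $y_4=0$ for large $t$. Since $g_j\to0$, it follows that $u\to0$.

For large $t$, the function $\dot x_3=Y-1=\sum_j(\lambda_j+u_j)-1$ is therefore uniformly continuous. As $x_3$ converges, $Y\to1$. So $\lambda$ is bounded, and each of its cluster points $\lambda^*$ is a KKT multiplier.

For such a $\lambda^*$ put

$$
F=\frac12x_3^2+\frac1{2\alpha\tau}\sum_j(\lambda_j-\lambda_j^*)^2 .
$$

Because $y_j=(s_j)_+$ and $s_j-y_j=\tau g_j-u_j$, we have $(y_j-\lambda_j^*)(\tau g_j-u_j)\ge0$. For large $t$ this gives

$$
\dot F\le x_3(Y-1)+\sum_j(y_j-\lambda_j^*)g_j=\sum_j(y_j-\lambda_j^*)q_j\le C|z|^2. \tag{25}
$$

Since $\liminf F=0$, the proof is complete once $\int^\infty|z|^2dt<\infty$. There are two cases.

Suppose first that $Q_*=Q(\lambda^*)$ is nonsingular for some cluster point $\lambda^*$. There are a neighborhood $U$ of $\lambda^*$ and $c'>0$ such that, for large $t$ with $\lambda(t)\in U$,

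$$
\frac d{dt}\,z^\top Q_*z=-2\langle Q_*z,Q(y)z\rangle\le-c'|z|^2 .
$$

On any late interval $[t_1,t_2]$ on which $\lambda\in U$, we thus have $\int_{t_1}^{t_2}|z|^2dt\le C\sup_{t\ge t_1}|z|^2$. Choose $t_1$ so that this supremum and $F(t_1)$ are small. By (25), $\lambda$ never leaves $U$ after $t_1$, and the integral is finite.

Suppose next that $Q(\lambda^*)$ is singular at all cluster points. By (23), $s_j>0$ for large $t$, so $y_j=\lambda_j+\tau g_j$ and $\dot\lambda_j=\alpha\tau g_j$. With $\zeta=z_1+\mathrm iz_2$ we have

$$
m(G)=\tfrac34\zeta^2,\qquad z^\top Q(y)z=\operatorname{Re}\big(\zeta^2\,\overline{m(y)}\big)-\tfrac14Y|z|^2 .
$$

Consequently, for large $t$,

$$
\frac d{dt}\Big(\frac{|z|^2}2+\frac{2|m(\lambda)|^2}{3\alpha\tau}\Big)=\frac Y4|z|^2-\frac{3\tau}4|z|^4\ge\frac18|z|^2 .
$$

The differentiated function is bounded, so the integral is again finite. ∎

## 5. Conclusion

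The smoothing in the approximate augmented Lagrangian changes the class of problems on which the differential equation method converges. Under (A1), (A2) and (11), the smoothed system and its Euler scheme approach feasible approximate KKT pairs from every point of $Z_0$, and they converge for analytic or semialgebraic data. Problem (P) shows that this fails for $\varepsilon=0$, and that a multiplier rate of order $\varepsilon^{-4}$ is needed as $\varepsilon\to0$.

The constants in (11) depend on the problem and on $Z_0$, and we have given no rule for estimating them. We also do not claim that the exponents in Theorem 2.7 are optimal. Adaptive parameter rules and semidefinite constraints, to which the componentwise Lemma 2.4 does not directly apply, remain to be studied.
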